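# On Output-Feedback Control of a Tank With Incommensurable Flow Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback control against $\omega$-regular specifications for a tank with threshold sensors and an observed disturbance valve. Its flows are integer combinations of $1$ and an irrational $\xi$, and specifications are evaluated on the topological closure of its behavior. (I) The set of ratios and (bounded) sensor heights for which a given specification can be enforced is effectively $\omega$-regular, when $\xi$ is written as a continued fraction and the heights in Ostrowski numeration. Hence the existence of a controller is decidable when all data lie in a real quadratic field. (II) The answer can depend on the entire continued fraction, already with one inlet and one outlet. For each $B$ we give a specification that is enforceable for $\xi\in(1/2,1)$ exactly when all partial quotients of $\xi$ are at most $B$. No finite-state sound abstraction yields a controller for it. For a suitable computable $\xi$, enforceability is undecidable. (III) If the valve is hidden, enforceability is undecidable for a fixed tank with quadratic data and a larger input set.

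## 1 Introduction

A controller that sees a continuous plant through finitely many sensors must act on its *knowledge*, the set of states that agree with past inputs and outputs. Majumdar, Ozay and Schmuck [1] design such controllers for $\omega$-regular specifications by compressing this knowledge into a finite-state abstraction. Their completeness statement is relative: it presupposes that some finite abstraction admits a controller.

Their motivating example is a tank with six level sensors, a controlled inlet valve, and an outlet valve that is observed but not controlled. Give it the simplest dynamics, in which each open valve moves a fixed amount of water per step. If the two amounts have a rational ratio, only finitely many knowledge sets occur, and the knowledge-based abstraction of [1] solves the problem. The torus examples of [1] likewise rely on a common divisor of the step size and the sensor spacing. We ask what happens to the tank when the ratio is irrational. *For which ratios can a given specification be enforced? Can this be decided, and does a finite abstraction suffice?*

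Finite games of imperfect information are solved by the knowledge construction [2, 3]. Decidability extends to discrete-time control of rectangular automata with integer constants [4], and finite approximations of a tank with a binary sensor appear in [5]. Undecidability is known for timed control under partial observation [6], for energy games with hidden weights [7], and for timed automata with irrational constants [8]. Irrational rotations themselves can be handled by automata through Ostrowski numeration [9, 10] or substitutions [11, 13]. In particular, a fixed automaton reading a Sturmian word resolves its slope only to a finite precision [13]. These results do not cover our tank, whose knowledge intervals have two moving endpoints and infinitely many lengths.

We make three contributions. Throughout, specifications are evaluated on the closure of the tank's behavior, which is the object abstracted in [1].

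**(I)** We solve the problem uniformly for tanks with two rates and an observed valve (Thm. 3.2). From a specification we construct a Büchi automaton that reads the flow ratio and the sensor heights, and accepts exactly when a controller exists. This decides the problem for quadratic data. It also decides whether *some* irrational ratio and sensor placement work, given a bound on the tank's height.

**(II)** We show that continued fractions belong to the problem itself (Thm. 4.1). In the tank of [1] with outflow $1$ and inflow $3+\xi$, where $\xi\in(1/2,1)$ is irrational, a single specification can bound all partial quotients of $\xi$. For example, one specification is enforceable if and only if $\xi=(\sqrt5-1)/2$. Thus the finite precision of [13] is lost under output feedback. For this specification and this ratio, (I) detects that a controller exists, although no finite-state sound abstraction provides one. We also obtain a computable ratio for which the problem is undecidable.

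**(III)** We show that (I) needs the valve to be observed. With a hidden valve, a fixed two-rate tank with eight inputs has an undecidable problem, even for $\xi=\sqrt2-1$ (Thm. 5.1).

## 2 Preliminaries

**Notation.** For an irrational $\xi=[0;a_1,a_2,\dots]$, let $p_k/q_k$ be the convergents, with $q_0=1$ and $q_1=a_1$. Put $\beta_k=q_k\xi-p_k$ and
$$\mathcal L=\{(n,n\xi-m)\mid n,m\in\mathbb Z\}.$$
Distinct points of this lattice have distinct second coordinates. We use the following classical facts [16].

- The vectors $(q_{k-1},\beta_{k-1})$ and $(q_k,\beta_k)$ form a basis of $\mathcal L$.
- The $\beta_k$ alternate in sign, and $a_{k+1}<|\beta_{k-1}/\beta_k|<a_{k+1}+1$.
- Suppose that $(g,e)\in\mathcal L$ has $g>0$, and that every other $(g',e')\in\mathcal L$ with $0<g'\le g$ has $|e'|>|e|$. Then $(g,e)=(q_k,\beta_k)$ for some $k\ge0$ (the best approximation theorem).

We also use the equivalence of Büchi automata and monadic second-order logic (MSO), the positional determinacy of parity games on arbitrary graphs, and the MSO-definability of their winning regions [15].

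**Tanks.** A *tank* has a finite input set $U$, a finite set $D$ of valve positions, a flow $\delta:U\times D\to\mathbb R$, and *heights* $0=\theta_0<\dots<\theta_\ell$. Its *cells* $I_0,\dots,I_{\ell-1}$ cover $[0,\theta_\ell]$, where $I_j$ is an interval with endpoints $\theta_j$ and $\theta_{j+1}$. The *tie rule* says which endpoints belong to each cell. One cell $I_{j_0}$ is initial.

The associated system $S$ has states $(x,j,d)$ with *level* $x\in I_j$, *reading* $j$, and $d\in D$. The initial states are those with $j=j_0$. Under input $u$, the successors of $(x,j,d)$ are all states $(x',j',d')$ with
$$x'=\operatorname{sat}(x+\delta(u,d)),$$
where $\operatorname{sat}$ clamps to $[0,\theta_\ell]$. The output is $(j,d)$, except in Sec. 5, where the valve is hidden and the output is $j$.

**Control Problem.** A *play* is a sequence $y_0u_0y_1u_1\dots$ of outputs and inputs all of whose finite prefixes are produced by $S$. It is *real* if one infinite path of $S$ produces all of it. The plays form the behavior of the external trace system $S^\star$ of [1].

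A *controller* maps prefixes ending in an output to inputs. It *enforces* an $\omega$-regular specification $\psi$ if all plays that follow it satisfy $\psi$. If such a controller exists, $\psi$ is *enforceable*.

If the cells are closed, every play is real, because the initial levels consistent with its prefixes form a decreasing sequence of nonempty compact sets. Enforceability is then exactly the control problem of [1] for $S$. The results of Secs. 4 and 5 also hold if only real plays are counted, since every losing play constructed there is real.

**Abstractions.** A *finite-state sound abstraction* is a finite system $\widehat S$ together with a map $\alpha$ from prefixes to its states, such that

- $\alpha(y_0)$ is initial,
- $\alpha(\nu uy)$ is a $u$-successor of $\alpha(\nu)$, and
- the output of $\alpha(\nu)$ is the last output of $\nu$.

This is the relation $S^\star\preccurlyeq_\alpha\widehat S$ of [1, Sec. 3] for single-valued $\alpha$. The abstraction *admits a controller* for $\psi$ if some state-feedback controller enforces $\psi$ on $\widehat S$. Composing that controller with $\alpha$ enforces $\psi$ on the tank.

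## 3 Deciding Enforceability With Two Flow Rates

A *layout* fixes $U$, $D$, $\ell$, $j_0$, the tie rule, an integer $N$, and integers $m(u,d)$ and $n(u,d)$. Each irrational $\xi\in(0,1)$ and each choice of heights with $\theta_\ell\le N$ turn it into a tank with
$$\delta(u,d)=m(u,d)+n(u,d)\,\xi .$$
Up to scaling, this covers all tanks whose flows span a space of dimension at most two over $\mathbb Q$.

### 3.1 Coding the Parameters

Let $J=[-\xi,1-\xi)$. For $n\in\mathbb N$, let $f(n)$ be the point of $J$ congruent to $n\xi$ modulo $1$. Every $x\in J$ has a unique Ostrowski expansion $x=\sum_{k\ge0}b_{k+1}\beta_k$, whose digits satisfy $0\le b_k\le a_k$ and the usual admissibility conditions.

The *code* of $\xi$ is the word $\#a_1\#a_2\cdots$, with each $a_k$ in binary, least significant bit first. The code of $x$ is $\#b_1\#b_2\cdots$, with each $b_k$ padded to the length of $a_k$.

**Fact 3.1** (Hieronymi et al. [10, Secs. 2–4]).

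(a) There are Büchi automata, independent of $\xi$, that read the code of $\xi$ in parallel with other words and recognize the codes of points of $J$, the order on $J$, and addition modulo $1$ on $J$.

(b) The codes with finitely many 1s are exactly those of the points $f(n)$. Moreover, $n<n'$ if and only if the code of $f(n')$ has a 1 at the last position where the two codes differ.

We code a real from a fixed bounded range as an integer from a finite set plus a point of $J$. Finite-valued data are written on constant tracks. A relation between $\xi$, bounded reals and finite-valued data is *regular* if we can construct a Büchi automaton for its codes.

Regular relations are closed under first-order definitions with bounded real quantifiers. Ordinary addition is regular: a carry occurs exactly when adding a positive element of $J$ modulo $1$ decreases the value, or adding a negative one increases it. The number $\xi$ is definable as $-\min J$.

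**Theorem 3.2.** *For every layout and every $\omega$-regular specification $\psi$, the set of parameters $(\xi,\theta_1,\dots,\theta_\ell)$ for which $\psi$ is enforceable is regular. Its automaton is computable from the layout and $\psi$.*

**Corollary 3.3.** *The following problems are decidable.*

*(a) Given $\psi$ and a tank with an observed valve whose flows and heights lie in a real quadratic field, is $\psi$ enforceable?*

*(b) Given $\psi$ and a layout, is $\psi$ enforceable for some (or for every) choice of the parameters?*

*Proof.* For (a), let the field be $\mathbb Q(\sqrt\Delta)$ with $\Delta\in\mathbb N$, and let $\xi$ be the fractional part of $\sqrt\Delta$. After scaling, all data lie in $\mathbb Z+\mathbb Z\xi$. The heights are then definable from $\xi$, whose code is ultimately periodic. Part (b) is an emptiness or inclusion test for Büchi automata. ∎

To prove Thm. 3.2, we split plays into stages during which the controller learns nothing about the level. Prop. 3.5 expresses the winner through these stages, and Prop. 3.7 solves a single stage.

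### 3.2 Knowledge Intervals

Take a deterministic parity automaton for $\psi$ that is initialized by $y_0$, reads pairs $(u,y)$, and remembers the last output. Its priorities are $0,\dots,h$. It accepts if the largest priority seen infinitely often is even.

The *knowledge game* $G$ has positions $(s,K)$, where $s$ is an automaton state and $K\subseteq[0,\theta_\ell]$ is a nonempty interval. Let $d$ be the valve position stored in $s$. The controller chooses $u$, and the environment answers with an output $(j',d')$ such that
$$K'=\operatorname{sat}(K+\delta(u,d))\cap I_{j'}\ne\emptyset .$$
The next position consists of the updated automaton state and $K'$.

Starting from $I_{j_0}$, the interval is always the set of levels consistent with the history. Hence $\psi$ is enforceable if and only if the finitely many initial positions lie in the controller's winning region $W$.

A move is *blind* if $K+\delta(u,d)$ lies in the interior of a cell. A blind move only translates $K$. A position is *anchored* if an endpoint of its interval is a height. Let $A$ be the set of anchored positions.

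The initial positions are anchored, and so is the result of every move that is not blind. Indeed, $\operatorname{sat}(K+\delta(u,d))$ then meets $I_{j'}$ without lying in its interior. It therefore contains an endpoint of $I_{j'}$, which is also an endpoint of $K'$.

Write $(s,K)\sqsubseteq(s,K')$ if $K\subseteq K'$. Every answer available at the smaller position is available at the larger one, and making the same move from both preserves the order.

For sets $Z_0,\dots,Z_h\subseteq A$, the *stage game* is played like $G$, with a stopping rule. Suppose that a move reaches $p$, and let $i$ be the largest priority seen after the starting position, up to and including $p$.

1. If $p\sqsubseteq p'$ for some $p'\in Z_i$, the controller wins. We say that it *exits* to $(i,p')$.
2. Otherwise, if the move was not blind, the controller loses.
3. Otherwise, the stage continues.

Infinite stages are judged by the parity condition. Let $\Phi(Z_0,\dots,Z_h)$ be the set of anchored positions from which the controller wins the stage game. Rule 1 lets the controller forget information at any time, which is what makes the next lemma true.

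**Lemma 3.4.** *The map $\Phi$ is monotone, and its values are downward closed in $(A,\sqsubseteq)$.*

*Proof.* Enlarging the $Z_i$ only adds exits. For downward closure, copy a winning strategy from the larger position. A blind move for the larger position is blind for the smaller one, and an exit for the larger is an exit for the smaller. Both plays see the same priorities. ∎

Let $\eta_i$ denote the greatest fixed point for even $i$ and the least fixed point for odd $i$.

**Proposition 3.5.** $\;W\cap A=\eta_hZ_h.\cdots\eta_0Z_0.\ \Phi(Z_0,\dots,Z_h)$.

*Proof.* For any monotone map on a powerset, the right side is the controller's winning region in the following *fixpoint game* [14, Thm. 4.8]. At $p$, the controller chooses sets with $p\in\Phi(Z_0,\dots,Z_h)$. The environment chooses $i$ and $p'\in Z_i$, priority $i$ is recorded, and the game continues at $p'$. A player who cannot move loses, and infinite plays are judged by parity.

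Let $\sigma$ be a positional strategy that wins $G$ from all of $W$. At $p\in W\cap A$, let $Z_i$ consist of the positions that $\sigma$-plays from $p$ reach at their first non-blind move, with largest priority $i$ on the way. These sets lie in $W\cap A$, and $\sigma$ wins the corresponding stage game. An infinite play of the fixpoint game under these choices concatenates to a $\sigma$-play of $G$ with the same largest recurring priority. So these choices win.

Conversely, suppose that the controller wins the fixpoint game from $p$. In $G$ it maintains a virtual position above the actual one, initially $p$. It takes the sets $Z_i$ prescribed by its winning strategy and plays the corresponding stage game from the virtual position, using the actual answers. On an exit to $(i,p')$, it replaces the virtual position by $p'$ and treats $(i,p')$ as the environment's move in the fixpoint game.

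The virtual and actual automaton states always agree. Either some stage is infinite and satisfies the parity condition, or there are infinitely many stages and their largest priorities satisfy it. Hence $p\in W$. ∎

As with the antichains of [4], downward closure gives a short description of these sets. The *type* of an anchored position records the automaton state, the height, which endpoint lies at that height, and which endpoints are included. (A position may have two types.) Positions of one type are linearly ordered by the length of their intervals.

Within each type, a downward closed set therefore consists of the positions of length $<\rho$, or of those of length $\le\rho$, for some $\rho\in[0,N]$. Call a subset of $A$ *describable* if it is a union of such sets, one for each type. It is given by a fixed number of bounded reals and bits. Membership and inclusion for describable sets are first-order definable, and hence regular.

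### 3.3 Solving a Stage

Within a stage, the interval moves along an orbit of the rotation by $\xi$. We need the following lemma, which is proved in the appendix.

**Lemma 3.6.** *Let $R_1(x,t),\dots,R_c(x,t)$ be regular relations, where $x\in J$ and $t$ is a tuple of parameters that includes $\xi$. Put $P_i^t=\{n\in\mathbb N\mid R_i(f(n),t)\}$. For every MSO sentence $\varphi$, the set of $t$ with $(\mathbb N,<,P_1^t,\dots,P_c^t)\models\varphi$ is regular.*

**Proposition 3.7.** *For describable $Z_0,\dots,Z_h$, the statement $p\in\Phi(Z_0,\dots,Z_h)$ is a regular relation between $\xi$, the heights, $p$, and the descriptions of the $Z_i$.*

*Proof.* Let $K$ be the interval of $p$. As long as the stage continues, the current interval is $K+v$ with $v\in\mathbb Z+\mathbb Z\xi$ and $|v|\le N$. Write
$$v=\pm f(n)+e,\qquad n\in\mathbb N,\quad e\in\mathbb Z,\quad |e|\le N+1.$$
This expression is unique if we take the plus sign when $n=0$. A position of the stage game is thus a pair $(n,\kappa)$. Here $\kappa$ ranges over a finite set and records the sign, $e$, the automaton state, and the largest priority so far. A move changes $n$ by at most $C=\max|n(u,d)|$.

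Fix $\kappa$, $\kappa'$, an input $u$, an answer $y$, and an integer $b$ with $|b|\le C$. Consider the statements that, at $(n,\kappa)$, the move $(u,y)$ is available, that it exits, that it loses, and that it continues to $(n+b,\kappa')$. Each is a regular relation between $f(n)$ and the parameters. This is because the interval operations involved are definable from order and addition, and $f(n+b)$ is obtained from $f(n)$ by $|b|$ successor or predecessor steps in the order of Fact 3.1(b).

These finitely many predicates of $n$ define the game graph on finitely many copies of $(\mathbb N,<)$, with two added sinks. Winning from the initial position is therefore expressed by an MSO sentence in these predicates, one for each initial automaton state. Lemma 3.6 applies. ∎

*Proof of Thm. 3.2.* Put $F_{-1}=\Phi$ and
$$F_i(Z_{i+1},\dots,Z_h)=\eta_iZ_i.\,F_{i-1}(Z_i,\dots,Z_h).$$
By induction, every value of every $F_i$ is a value of $\Phi$. By Lemma 3.4, all these values are describable. In particular, so are all fixed points of $F_{i-1}(\cdot,Z_{i+1},\dots,Z_h)$.

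Thus $Z=F_i(Z_{i+1},\dots,Z_h)$ holds exactly when $Z$ is the greatest (for even $i$) or least (for odd $i$) *describable* fixed point. This is a first-order condition on the graph of $F_{i-1}$, with finitely many bounded real quantifiers.

The graph of $F_{-1}$ on describable sets is regular by Prop. 3.7, so the graph of each $F_i$ is regular. By Prop. 3.5, $\psi$ is enforceable exactly when the initial positions lie in $F_h$. All the constructions are effective. ∎

## 4 Specifications That Bound Partial Quotients

We return to the tank of [1]. Let $T_\xi$ have $U=D=\{0,1\}$, where $1$ means open, and
$$\delta(u,d)=(3+\xi)u-d .$$
Its heights are $0,10,\dots,50$, its tie rule is arbitrary, and its initial cell is $I_3$. We call reading 2 *low* and reading 3 *high*. They are separated by the sensor at height $30$.

**Theorem 4.1.** *From an integer $B\ge1$ and an infinite arithmetic progression $Q$ of positive integers, one can construct an $\omega$-regular specification $\psi_{B,Q}$ such that the following hold for every irrational $\xi\in(1/2,1)$.*

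*(a) $\psi_{B,Q}$ is enforceable on $T_\xi$ if and only if $a_{k+1}\le B$ for every $k\ge1$ with $q_k\in Q$.*

*(b) If $Q$ is the set of all positive integers, no finite-state sound abstraction of $T_\xi$ admits a controller for $\psi_{B,Q}$.*

Since $a_1=1$, for the progression in (b) the condition in (a) says that all partial quotients are at most $B$. The set of good ratios is the single point $(\sqrt5-1)/2$ for $B=1$, and a Cantor set for $B\ge2$.

The idea is to let the environment decide when the level crosses the sensor. Modulo $1$, these measurements exclude a growing arc of initial levels. Whenever the rotation by $\xi$ returns to that arc, the controller can predict the measurement, and it may punish the environment for skipping it. The environment is thereby forced to report the returns of a rotation to an arc, at a scale of its own choice. A large partial quotient shows up as a long run of equal return times.

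### 4.1 The Specification

Fix $\xi\in(1/2,1)$ and put $r=B+2$. A play must consist of rounds $n=1,2,\dots$, each with three parts.

1. **Signal.** This is one step with the inlet closed. The round is *marked* if the outlet is open in this step.
2. **Fill.** The outlet is closed. The controller waits $w\in\{0,1,2\}$ steps and then opens the inlet for one step. Choosing $w>0$ is a *challenge*, and is allowed only in unmarked rounds.
3. **Drain.** The inlet is closed. The outlet is open for zero or more steps and then closed for one step, which ends the round. The first reading of this part must be high. In a marked or challenged round, the outlet must be open exactly as long as the reading is high.

In addition, all readings must be low or high. The controller is responsible for the rules on the inlet, and the environment for those on the outlet and the readings.

The *color* of a marked round $n$ is $(n\bmod2,\ m\bmod2)$, where $m$ counts all steps with an open outlet up to the end of the round. The environment *scores* at the end of a marked round if the last $r+1$ marked rounds $n_0<\dots<n_r$ and their colors $c_0,\dots,c_r$ satisfy
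$$n_1-n_0\in Q\qquad\text{and}\qquad c_{i-1}=c_{i+1}\quad(0<i<r).$$

The specification $\psi_{B,Q}$ consists of the plays that the controller wins, as follows. The first violation or the first completed challenged round, whichever comes earlier, decides the play. A violator loses. A challenge is won by the controller if and only if the number of open steps in its drain part is congruent to $w$ modulo $2$. An undecided play is won by the controller if and only if the environment scores finitely often. A deterministic co-Büchi automaton that does not depend on $\xi$ can check all of this.

The *point* of a marked round is $(n,y)=(n,(3+\xi)n-m)\in\mathcal L$. Its color is its class modulo $2\mathcal L$. No saturation occurs while the rules are obeyed. So if $x$ is the initial level, the level at the end of the marked round is $x+y$, and the drain rule gives
$$29\le x+y\le30. \tag{1}$$
We write $Y_n$ for the convex hull of the second coordinates of the points of marked rounds before round $n$.

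### 4.2 Chains

A *chain* is a sequence $z_0,\dots,z_r\in\mathcal L$ with first coordinates $n_0<\dots<n_r$ such that

- $n_1-n_0\in Q$,
- $z_{i-1}\equiv z_{i+1}\pmod{2\mathcal L}$ for $0<i<r$, and
- its *box*, the smallest closed axis-parallel rectangle containing it, has height less than $1$ and contains no other point of $\mathcal L$.

**Lemma 4.2.** *A chain exists if and only if $q_k\in Q$ and $a_{k+1}>B$ for some $k\ge1$.*

*Proof.* In a chain, the midpoint of $z_{i-1}$ and $z_{i+1}$ is a lattice point in the box, so it equals $z_i$. After a translation, the chain is therefore $0,v,\dots,rv$ for some $v=(g,e)$.

Since $r\ge2$, the box contains $v+[-g,g]\times[-|e|,|e|]$. Hence the only lattice points in $[-g,g]\times[-|e|,|e|]$ are $0$ and $\pm v$. By the best approximation theorem, $v=(q_k,\beta_k)$. We have $k\ge1$, because $q_1=q_0=1$ and $|\beta_1|<\beta_0$.

It remains to determine when $v=(q_k,\beta_k)$ with $k\ge1$ satisfies the box condition. Let $v'=(q_{k-1},\beta_{k-1})$. Rescale the axes so that $v=(1,1)$. The box becomes $[0,r]^2$, and $v'=(\lambda,-\gamma)$ with $0<\lambda\le1$ and $a_{k+1}<\gamma<a_{k+1}+1$.

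If $a_{k+1}\le B=r-2$, the box contains the extra lattice point $v'+(a_{k+1}+1)v$.

Suppose instead that $a_{k+1}\ge r-1$. A lattice point $jv'+iv$ in the box with $j\ge1$ would have $i\ge j\gamma>r-1$. Its first coordinate $j\lambda+i$ would then exceed $r$, which is impossible. The symmetry $z\mapsto rv-z$ excludes $j\le-1$. Finally, the height of the box before rescaling is
$$r|\beta_k|\le(a_{k+1}+1)|\beta_k|<|\beta_{k-1}|+|\beta_k|\le|\beta_0|+|\beta_1|=1.$$
So the box condition holds. ∎

The next lemma describes what the environment can do without risking a challenge.

**Lemma 4.3.** *Let $(n_0,y_0),(n_1,y_1),\dots$ be a finite or infinite list of lattice points with $n_0<n_1<\cdots$, whose second coordinates lie in an interval of length less than $1$. Suppose that no lattice point $(n,y)$ with $n_i<n<n_{i+1}$ has $y$ in the convex hull of $y_0,\dots,y_i$.*

*Then every controller that wins all real plays has a real play whose marked rounds begin with a lattice translate of this list, with no violation or challenge before the list is exhausted.*

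*Proof.* Translate the list so that $(n_0,y_0)=(1,\xi-3)$. The environment marks exactly the rounds $n_i$ and obeys the rules, so the controller must obey them too. For $n\ge2$, compute $Y_n$ from the list and put
$$E_n=(29-\min Y_n,\ 30-\max Y_n).$$
We maintain the following invariant. All initial levels in $E_n$ produce the same history up to the start of round $n$, with the listed points, and their current levels form an interval inside $(29,30)$ or inside $(31,33)$.

For $E_2=(32-\xi,33-\xi)$, the first round fills to $(34,35)$ and drains to $(29,30)$ with $m=6$. So the invariant holds for $n=2$. In a later round, the signal step gives a common reading, and the fill takes all levels into $(31,37)$.

*Marked round $n=n_i$.* For $x\in E_{n+1}$ we have $x+y_i\in(29,30)$. The drain therefore ends at $x+y_i$, after the same number of steps for all such $x$. The point of the round is $(n_i,y_i)$.

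*Unmarked round $n$.* By hypothesis, $n\xi$ is congruent modulo $1$ to some $y\in(\max Y_n,\min Y_n+1)$. The initial level $30-y$ lies in the open interval $E_n$ and leads to an integer level after the fill. Initial levels slightly above and slightly below it give drain lengths of opposite parity. A challenge would lose for one of them, so the controller does not challenge. The environment then drains until the infimum of the levels lies in $[31,32)$, and all readings stay high.

The intervals $E_n$ have a common point, because all $y_i$ lie in an interval of length less than $1$. Any such point gives the required real play. ∎

### 4.3 Proof of Theorem 4.1

*(a), when a chain exists.* Translate the chain so that $z_0=0$, and let $[0,n_r]\times H$ be its box. Write $H_\varepsilon=H+[-\varepsilon,\varepsilon]$. Choose $\varepsilon>0$ so that $H_{2\varepsilon}$ has length less than $1$ and $[0,n_r]\times H_{2\varepsilon}$ contains no additional lattice point.

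List all lattice points of $[0,\infty)\times H_\varepsilon$ by their first coordinates. This list satisfies the hypothesis of Lemma 4.3. There are infinitely many $z=(n,y)\in\mathcal L$ with $n\ge0$ and $|y|<\varepsilon$. For each of them, the listed points with first coordinate in $[n,n+n_r]$ are exactly $z+z_0,\dots,z+z_r$, and these produce a score.

A winning controller would thus have a real undecided play with infinitely many scores. Hence there is no winning controller.

*(a), when no chain exists.* Suppose that a lattice point $(n,y)$ has $y$ in the interior of $Y_n$. By (1), every initial level $x$ consistent with the history satisfies $29<x+y<30$. A drain in round $n$ that runs until the reading is low must then end at $x+y$. The controller can compute the length of that drain before it chooses $w$.

The controller obeys the rules and challenges exactly those unmarked rounds that have such a lattice point, using the correct parity. It wins every decided play. In an undecided play, this strategy ensures:

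$(\ast)$ Every lattice point $(n,y)$ with $y$ in the interior of $Y_n$ is the point of a marked round.

Suppose that the environment scores infinitely often in such a play. After two marked rounds, the intervals $Y_n$ contain a fixed open interval. The rotation by $\xi$ visits that interval with bounded gaps, so by $(\ast)$ the marked rounds have bounded gaps. By (1), all $Y_n$ have length at most $1$. Consecutive points therefore have only finitely many possible differences. Hence infinitely many scores come from translates $z+z_0,\dots,z+z_r$ of one fixed tuple.

We claim that this tuple is a chain. The first two conditions hold because it scores. The height of its box is at most $1$ and is irrational, so it is less than $1$.

Suppose that the box contains another lattice point $z'$. Its second coordinate lies strictly between the extreme second coordinates of the $z_i$, at a fixed positive distance from both. The intervals $Y_n$ increase, their endpoints converge, and their union contains the second coordinates of all the points $z+z_i$. So for a sufficiently late translate, $z+z'=(n,y)$ has $y$ in the interior of $Y_n$. By $(\ast)$, it is the point of a marked round. This is impossible, since $z+z_0,\dots,z+z_r$ come from consecutive marked rounds.

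The tuple is thus a chain, contrary to assumption, and the controller enforces $\psi_{B,Q}$. Together with Lemma 4.2, this proves (a).

*(b).* We first show that every winning controller concedes arbitrarily many scores. Given $M$, choose $v_i=(g_i,e_i)\in2\mathcal L$ with $g_i,e_i>0$ for $1\le i\le M$, such that $\sum_i e_i<1$ and
$$e_1+\dots+e_{i-1}<\operatorname{dist}(t\xi,\mathbb Z)\qquad\text{for }1\le t\le g_i.$$
This can be done in the order $v_M,\dots,v_1$, because $e_i$ can be made arbitrarily small. The partial sums $0,\ v_1,\ v_1+v_2,\dots$ satisfy the hypothesis of Lemma 4.3 and all have the same color. They give $M-r+1$ scores with no violation or challenge.

Now suppose that a finite-state sound abstraction admits a controller. We may take it positional on the finite product of $\widehat S$ with the automaton for $\psi_{B,Q}$. Its composition with $\alpha$ is a winning controller for $T_\xi$. For large $M$, the abstract run of the play just constructed has two scores at the same product state. Repeating the segment between them gives an undecided play of the abstract closed loop with infinitely many scores, a contradiction. ∎

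**Corollary 4.4.** *There is a computable irrational $\xi$ for which enforceability on the single tank $T_\xi$ is undecidable.*

*Proof.* Enumerate a computably enumerable, undecidable set of natural numbers. Start with $a_1=1$. When $e$ is enumerated, append partial quotients from $\{1,2\}$ until the last denominator $q_k$ lies in $Q_e=2^e+2^{e+1}\mathbb N$, and then append $a_{k+1}=3$.

A suitable block can always be found by search. Appending $a$ multiplies $(q_{k-1},q_k)^{\mathsf T}$ by $M_a=\left(\begin{smallmatrix}0&1\\1&a\end{smallmatrix}\right)$. The group generated by $M_1$ and $M_2$ contains $M_2M_1^{-1}=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and hence $M_0$. It is therefore $\mathrm{GL}_2(\mathbb Z)$, which acts transitively on primitive vectors. Modulo $2^{e+1}$, inverses are positive powers. So some product of $M_1$ and $M_2$ takes $(q_{k-1},q_k)$ to $(1,2^e)$ modulo $2^{e+1}$.

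The sets $Q_e$ are pairwise disjoint. By Thm. 4.1, $\psi_{2,Q_e}$ is enforceable if and only if $e$ is never enumerated. ∎

*Remark 1.* We do not settle decidability for algebraic ratios of degree at least three. By Thm. 4.1, an algorithm for these tanks would decide whether a given algebraic irrational $\zeta\in(0,1)$ has a partial quotient above a given bound: take $\xi=1/(1+\zeta)$. We know of no algorithm for that problem. Whether such numbers have unbounded partial quotients is a long-standing question [16, 18].

## 5 Hiding the Valve

Sec. 3 relies on the knowledge being an interval. With a hidden valve, it can be a union of two intervals that move independently. We store a counter in each. Keeping counters in indistinguishable branches is a familiar device from games of imperfect information [7].

Fix any irrational $\xi\in(0,1)$. Consider the tank with cells $[0,10)$, $[10,20)$ and $[20,30]$, of which the middle one is initial. Let $D=\{0,1\}$, and let the flows be as follows.

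| input | $d=0$ | $d=1$ |
|---|---|---|
| $\mathsf{up}$ | $1$ | $1$ |
| $\mathsf{down}$ | $-1$ | $-1$ |
| $\mathsf{split}$ | $0$ | $-5$ |
| $\mathsf{swap}_s$, for $s\in\{0,\pm1,\pm\xi\}$ | $5+s$ | $-5$ |

**Theorem 5.1.** *If the valve of this tank is hidden, enforceability is undecidable, even for specifications that only ask for some finite prefix to lie in a regular language.*

For $\xi=\sqrt2-1$, the same tank with its valve observed has a decidable problem by Cor. 3.3.

*Proof.* Measure levels from the bottom of the middle cell, so that this cell is $[0,10)$. We track the knowledge along histories whose readings all stay in that cell. Put
$$K(v,v')=[2+v,3+v)\cup[7+v',8+v').$$
Call the first nine steps of a play and all swap steps *protected*. An input word is *safe* if none of its unprotected steps can leave the cell along such a history. The following facts are immediate from the table.

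- The initial word $\mathsf{down}^9\,\mathsf{up}^7\,\mathsf{split}$ is safe and leads to $K(0,0)$.
- $\mathsf{swap}_s$ takes $K(v,v')$ to $K(v',v+s)$ if $|v|,|v'|\le1$. For $s=0$, the bound $|v|,|v'|\le2$ suffices.
- For $k\in\{1,2\}$ and $|v|,|v'|\le2$, the word
$$\mathsf{check}_k=\mathsf{down}^k\,\mathsf{up}^k\,\mathsf{swap}_0\,\mathsf{up}^k\,\mathsf{down}^k\,\mathsf{swap}_0$$
is safe from $K(v,v')$ if and only if $|v|\le2-k$. In that case it preserves $K(v,v')$.

We obtain three operations on pairs with $|v|,|v'|\le1$. The word $\mathsf{swap}_0$ *exchanges* $v$ and $v'$. The word $\mathsf{swap}_s\,\mathsf{swap}_0\,\mathsf{check}_1$ *adds* $s$ to $v$, and is safe exactly when $|v+s|\le1$. The word $\mathsf{check}_2$ *tests* whether $v=0$.

Let $c$ and $c'$ be the coefficients of $\xi$ in $v$ and $v'$. By inserting additions of $\pm1$, the controller can keep $|v|\le1$, and can make $v=0$ exactly when $c=0$. We thus have two integer counters with increments, decrements and tests for equality with zero.

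These simulate a two-counter Minsky machine $\mathcal M$ [17], whose counters $x_1,x_2$ we store as $(c,c')=(2^{x_1}3^{x_2},0)$. Let $\tau(i,j)$ subtract $i$ from $c$ and add $j$ to $c'$. For $p\in\{2,3\}$, follow each sequence below by a test and an exchange.

- Repeating $\tau(1,p)$ multiplies $c$ by $p$.
- Repeating $\tau(p,1)$ divides $c$ by $p$, and can succeed exactly when $p\mid c$.
- Applying $\tau(i,i)$ for some $0<i<p$ and then repeating $\tau(p,p)$ preserves $c$, and can succeed exactly when $p\nmid c$.

Starting with the initial word and one increment, and following the control graph of $\mathcal M$, we obtain a regular language $R$ of input words. It contains a safe word if and only if $\mathcal M$ halts.

The specification accepts a play if it has a prefix of one of the following two kinds.

1. The inputs form a word of $R$, and all readings are in the middle cell.
2. The inputs form a prefix of a word of $R$, and the last step is protected and is the first to leave the middle cell.

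If $\mathcal M$ halts, the controller wins by playing a safe word of $R$.

Suppose that $\mathcal M$ does not halt, and follow any controller along readings in the middle cell. As long as its input word is a safe prefix of a word of $R$, the facts above apply. The knowledge is then nonempty, and the word itself is not in $R$.

If the word ever ceases to be such a prefix, there is either an illegal input or a possible unprotected exit. Each gives a rejected real play. Otherwise, after the initial word, every possible level always has a successor in the middle cell. Some real play then stays in that cell forever and is rejected. ∎

*Remark 2.* Thm. 5.1 uses several inputs and half-open cells. It does not settle the one-inlet tank $T_\xi$ with its outlet hidden.

## A Additional Proofs

The following argument adapts the composition method for morphic, automatic and S-adic words [11, 12, 13] to words that depend on real parameters.

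*Proof of Lemma 3.6.* Let $w=w_0w_1\cdots$ be the code of $t$. For $e\in\mathbb N$, let $\langle e\rangle$ be its binary expansion, least significant bit first and padded with infinitely many zeros. Call $e$ *valid* if $\langle e\rangle$ arises from the code of some $f(n)$ by replacing every $\#$ with $0$.

By Fact 3.1(b), the valid numbers in increasing order correspond to $n=0,1,2,\dots$. Add a predicate for validity and relativize $\varphi$ to it. We may then assume that each predicate has the form $\{e\mid(\langle e\rangle,w)\in L_i\}$ for an $\omega$-regular language $L_i$. Let $V$ be the infinite word whose $e$-th letter lists the predicates that hold at $e$.

Take the disjoint union of Büchi automata for the $L_i$. For an infinite word $z$, let $\operatorname{acc}(z)$ be the set of states from which $z$ is accepted. For a letter $b$ we have $\operatorname{acc}(bz)=\operatorname{Pre}_b(\operatorname{acc}(z))$, where $\operatorname{Pre}_b(T)$ is the set of states with a $b$-transition into $T$.

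For a set $T$ of states, let $V_0(T)$ be the letter listing those $L_i$ that have an initial state in $T$. Define
$$V_{m+1}(T)=V_m(\operatorname{Pre}_{(0,w_m)}T)\;V_m(\operatorname{Pre}_{(1,w_m)}T).$$
By induction on $m$, the letters of $V$ at positions $e2^m,\dots,(e+1)2^m-1$ form the word $V_m(\operatorname{acc}(\langle e\rangle,w_mw_{m+1}\cdots))$. Therefore
$$V=V_0(\operatorname{acc}(0^\omega,w))\;V_0(T_0)\,V_1(T_1)\,V_2(T_2)\cdots,\qquad T_m=\operatorname{acc}(10^\omega,w_mw_{m+1}\cdots).$$
For each $T$, the statement $T_m=T$ is an MSO property of the position $m$ in $w$. The first factor is likewise MSO-definable from $w$.

Let $\mathcal B$ be a Büchi automaton for $\varphi$. The *profile* of a finite word records which pairs of states of $\mathcal B$ it connects, and which it connects through an accepting state. Profiles form a finite monoid. By the recursion above, the table
$$T\mapsto\text{profile of }V_m(T)$$
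is computed by a deterministic finite automaton reading $w_0\cdots w_{m-1}$. So the profile of every factor in the factorization of $V$ is MSO-definable in $w$.

Finally, $\mathcal B$ accepts $V$ if and only if some sequence of states starts in an initial state, follows these profiles, and uses accepting connections infinitely often. This is an MSO property of $w$, and it can be converted effectively into a Büchi automaton. ∎
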